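# How Large a Gap Does Meta-Learning Need? Tight Bounds for Adversarial Bandits with Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gap assumption in online-within-online meta-learning for adversarial bandits. The method of Osadchiy, Levy and Meir observes each of $d$ arms with probability at least $\delta$ per round. It requires $\delta T\Delta^2\gtrsim\log d$, where $T$ is the episode length and $\Delta$ is the gap, so that every episode reveals its best arm. We determine how far this condition can be relaxed when the observations are free and the arms outnumber the episodes. With $S$ episodes and any fixed number $k\ge2$ of good arms, the minimax regret per episode is of order

$$\sqrt T+\frac{\sqrt{T/\delta}}{\log^{3/2}S}\,\exp\Big(-\Theta\big((\delta T\Delta^2\log^3S)^{1/4}\big)\Big).$$

When the parameters are polynomially related, the identification condition is therefore necessary up to a constant factor. Without a gap, reaching the known-prior rate takes $\exp(\Theta(\delta^{-1/3}))$ episodes. The same results hold for time-varying feedback graphs with independence number $1/\delta$.

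## 1 Introduction

In online-within-online meta-learning, a learner plays a sequence of episodes and is compared with the best action of each one [2]. Osadchiy, Levy and Meir [1] brought this problem to the adversarial multi-armed bandit (MAB). They showed that when the best arms are concentrated on a small set, a learner can match their bound for a player who is told the distribution of best arms in advance.

Their method rests on best arm identification. The inner learner observes every arm with probability at least $\delta$ per round, and the best arm leads by $\Delta$ on average. Under the condition [1, Assumption 4.4]

$$\delta T\Delta^2\ge\tfrac{56}{3}\log d,\tag{1}$$

the best arm can be reported to the outer learner after each episode.

This condition looks wasteful. The outer learner needs only the set of good arms, so one expects that it could pool weak evidence from many episodes. When there is a single good arm, pooling does work.

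To isolate this question, we give the learner the exploration for free: every arm reveals its loss with probability $\delta$ in each round. This is the standard model of random side observations [8, 9]. It reduces to the protocol of [1] at $\delta=0$ and to full information at $\delta=1$. Neither endpoint needs a gap. With full information, $O(\log d)$ episodes suffice. With bandit feedback, polynomially many episodes in $d$ and $T$ suffice to try the arms one at a time [5]. Side observations are meant for problems with too many arms for that, so we take $d>S^2$.

In this regime we show that pooling is almost useless once there are two good arms. We prove a lower bound for all algorithms and match it with an algorithm that does not know $\Delta$. For fixed $k$, the two bounds agree up to a leading constant and a constant in the exponent.

As an illustration, let $S$, $T$ and $d$ be polynomial in $1/\delta$. A player who knows the two good arms has regret $O(\sqrt T)$ per episode, and a player who does no meta-learning has regret about $\sqrt{T/\delta}$. If $\delta T\Delta^2=o(\log d)$, every meta-learner has regret at least $\delta^{-1/2+o(1)}\sqrt T$. Thus even the logarithm in (1) is needed.

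## 2 Related work

Meta-learning for adversarial MAB was introduced in [1] and, concurrently, by Balcan et al. [3], whose bounds depend on estimated best arms. Khodak et al. [4] combine the two approaches. Under a gap assumption they obtain asymptotic regret $O(\sqrt{kT\log d})$ for $k$ good arms, and they remark that the assumption seems hard to avoid. Azizi et al. [5] need no gap, but they need a number of episodes polynomial in $d$. Li et al. [6] treat linear contextual bandits. We know of no earlier lower bound showing that an identification condition is necessary in these problems.

Side observations were introduced by Mannor and Shamir [7]. Alon et al. [8] prove the single-episode bound $\sqrt{2T\log(d)/\delta}$ for both feedback models used here. Their bound is the same for fixed and time-varying graphs. For meta-learning, the two cases differ exponentially (Remark 5.6).

Our lower bound uses moment matching [10, 11]. Its version for binomial mixtures, through Krawtchouk polynomials, appears for example in [12]. Estimating the mass of a mixture beyond a threshold is studied in [13]. Nodes placed at perfect squares recall Špalek's dual polynomial [14], and a similar cube-root exponent arises in population recovery [15]. Our setting adds two difficulties. The gap must hold for the realized losses, and the learner must be unable to profit from the arms that supply the camouflage.

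Our outer learner follows the online greedy scheme of Streeter and Golovin [16], which [5] applied to bandit meta-learning. The new ingredient is the potential that it optimizes, built from the Fourier transform of the Kaiser window. The weight update uses Catoni's function [18]. The inner learner gives different arms different regret guarantees, as in [17].

## 3 Problem formulation

### 3.1 Online-within-online MAB with side observations

There are $S$ episodes of $T\ge2$ rounds, and $d\ge3$ arms. An oblivious adversary fixes losses $f_{s,t,i}\in[0,1]$, and the learner plays arms $y_{s,t}$. Write $L_{s,i}=\sum_tf_{s,t,i}$ and $L_s^*=\min_iL_{s,i}$. The total regret is

$$\mathrm{Reg}^{\rm tot}=\sum_{s}\Big(\sum_tf_{s,t,y_{s,t}}-L_s^*\Big).$$

**Definition 3.1.** The losses form a *$(k,\Delta)$-instance* if there are arms $j_1^*,\dots,j_S^*$, taking at most $k$ distinct values, with $L_{s,i}\ge L_{s,j_s^*}+\Delta T$ for all $s$ and all $i\ne j_s^*$. The value $\Delta=0$ is allowed.

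**Definition 3.2.** After each round, the learner observes the loss of the arm it played, and further losses according to one of two models.

- **Model R.** Each arm reveals its loss independently with probability $\delta$.
- **Model G.** The neighbors of the played arm in an undirected graph $G_t$ reveal their losses. The graphs $G_1,\dots,G_T$ are known in advance and have independence number at most $1/\delta$, which is an integer.

**Definition 3.3.** $\mathcal R$ is the minimax value of $\mathbb E\,\mathrm{Reg}^{\rm tot}/S$ over $(k,\Delta)$-instances. In model G we take the worst graph sequence.

### 3.2 Problem size

A player who knows the good arms can run the INF algorithm on them and obtain $O(\sqrt{kT})$ regret per episode [19]. We call this the *known-prior rate*. Our bounds are stated in terms of

$$\rho=\frac{\sqrt{T/\delta}}{\log^{3/2}S},\qquad \Gamma=\sqrt{\Delta T/\rho}=(\delta T\Delta^2\log^3S)^{1/4}.$$

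**Assumption 3.4.** We have $\delta T\ge\log S$, $\;(T\log d)^2\le S<\sqrt d$, and $\Delta\le1/2$.

For example, with $\delta\le1/9$, $T=\delta^{-2}$ and $d=S^3$, the size conditions hold throughout $\delta^{-7}\le S\le e^{1/\delta}$.

Logarithms are natural. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Proposed construction

The hard instance has three kinds of arm. A known *baseline* has constant loss. One *hidden* arm beats the baseline in some episodes. All other arms are *decoys*, which never beat it. The hidden arm resembles a decoy unless it is observed many times within a single episode.

### 4.1 Matching moments

**Lemma 4.1.** For integers $m,\lambda\ge1$ there are distributions $P$ on $\{0,1,4,\dots,m^2\}$ and $Q$ on $\{-\lambda,0,1,4,\dots,m^2\}$ whose first $m$ moments agree, with $Q(-\lambda)\ge e^{-\pi\sqrt\lambda}$.

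*Proof sketch.* The weights come from a finite difference of order $2m$. See Appendix A.

### 4.2 The decoys and the hidden arm

Let $|z|$ be the number of ones in $z\in\{0,1\}^T$, and let $h_0=\lceil T/2\rceil$.

**Lemma 4.2.** Let $m,n,\lambda$ be positive integers with $m\le n\le T/225$ and $\lambda\le m^2$. Suppose that

$$u:=\Big\lfloor \frac{T}{45\sqrt{nm^3}}\Big\rfloor\ge4\lceil\sqrt T\rceil.$$

Then there are exchangeable distributions $\mu,\nu$ on $\{0,1\}^T$ with the following properties.

(a) Under $\mu$, we have $|z|>h_0$, and each coordinate has conditional mean at least $1/2$ given all the others.

(b) Under $\nu$, either $|z|>h_0$ or $h_0-u\lambda<|z|\le h_0-\frac34u\lambda$. The second case has probability at least $\frac45e^{-\pi\sqrt\lambda}$.

(c) The marginals of $\mu$ and $\nu$ on $n$ coordinates are within total variation distance $2^{-m}$.

*Proof sketch.* We draw the total loss using Lemma 4.1 and arrange the ones at random. A fixed total would let the learner predict later losses from earlier ones. Adding the same padding measure to both distributions removes this advantage and preserves the matched moments. See Appendix B.

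### 4.3 Few arms can be watched

Call an arm *watched* if it is observed more than $7\delta T$ times in some episode.

**Lemma 4.3.** Let Assumption 3.4 hold, and fix a set $\mathcal J$ of $S^2$ arms. In model R, and in model G with a suitable graph sequence, the expected fraction of watched arms in $\mathcal J$ is at most $2/\sqrt T$. This holds for every learner and all losses.

*Proof sketch.* In model R, few arms can be played often. In model G, we use random partitions into cliques. See Appendix C.

### 4.4 Total regret lower bound

**Theorem 4.4 (Regret lower bound).** Under Assumption 3.4, for $k\ge2$ and in both models,

$$\mathcal R\ge c\big(\sqrt T+\rho\,e^{-C\Gamma}\big).$$

The proof combines Lemmas 4.2 and 4.3 and is given in Appendix D.

## 5 Matching algorithm

The algorithm keeps $N=\lfloor T^{1/4}\rfloor$ *slots*. Before each episode, an outer learner for slot $l$ fills it with an arm $a_l$. Most episodes are played by an inner algorithm on these arms. The remaining *test episodes* train the outer learners.

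### 5.1 Inner algorithm

**Lemma 5.1.** Given arms $a_1,\dots,a_N$, there is a bandit algorithm whose expected single-episode regret against $a_l$ is at most $Cl^2\sqrt T$, for every $l$.

*Proof sketch.* Run INF with a decaying initialization and a bias against the later slots. See Appendix E.

### 5.2 The potential

For $\kappa\ge2$, define

$$g(x)=\left(\frac{\sinh\sqrt{x(1-x/\kappa^2)}}{\sqrt{x(1-x/\kappa^2)}}\right)^{6},\qquad\Phi(x)=1+\int_{-\infty}^x(x-z)g(z)\,dz.$$

The function $g$ is entire, and it is nonnegative on the real line.

**Lemma 5.2.** The function $\Phi$ is convex and increasing, and it satisfies:

(a) $\Phi(x)\ge\max\{1,x\}$ and $\Phi(0)\le5/2$.

(b) $\Phi(x')\le\Phi(x)\,e^{40(\sqrt{x'}-\sqrt x)}$ for $0\le x\le x'$.

(c) $\Phi(x)\ge xe^\gamma/512$ for $0\le\gamma\le\kappa$ and $x\ge\gamma^2$.

(d) $|\Phi^{(a)}(x)|\le e^{5\kappa}(6/\kappa)^a$ for all real $x$ and all $a\ge1$.

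Thus $\Phi$ reacts to a lead of order one, while its high derivatives are those of a function varying on scale $\kappa$. This allows it to be estimated from few observations. The proof is in Appendix F.

### 5.3 Meta-learning the slots

Let $\varepsilon_0\le10^{-7}$ be a small absolute constant, fixed in Appendix H. Set

$$\kappa=2+\frac{\log S}{1000},\quad\varepsilon=\frac{\varepsilon_0}{k^4},\quad r=\max\Big\{\sqrt{\frac{T}{\delta\kappa^3}},\frac{\sqrt T}{\varepsilon}\Big\},\quad V=2T^{3/2}e^{154\kappa}.$$

Let $p_l=l^{-3/2}/6$ for $1\le l\le N$, and let $p_0=1-\sum_{l\ge1}p_l\ge1/2$. We omit the episode index.

**Algorithm 1.** Start with uniform distributions $w_1,\dots,w_N$ on the arms. In each episode:

1. Draw $a_l\sim w_l$ independently for $l=1,\dots,N$.
2. With probability $1-T^{-1/2}$, run the inner algorithm and move to the next episode.
3. Otherwise run a test episode. In each round, draw an independent label $\tau_t\sim p$.
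   - If $\tau_t=l\ge1$, play $a_l$.
   - If $\tau_t=0$, play arm 1 in model R, or a uniform arm from a maximal independent set of $G_t$ in model G. Each arm $j$ is then observed with a known probability $q_{t,j}\ge\delta$. Set $\hat f_{t,j}=f_{t,j}\mathbb I\{j\text{ observed}\}/q_{t,j}$.
4. Set $\hat L_l=p_l^{-1}\sum_{t:\tau_t=l}f_{t,a_l}$ for $1\le l\le N$, and $\hat L_{N+1}=T$. Let $\hat M_i=\min_{i<l\le N+1}(\hat L_l+\varepsilon rl^2)$.
5. For each slot $i$ and arm $j$, compute the score below, where $[\zeta^h]$ extracts a coefficient:
$$Z_{i,j}=\sum_h\Phi\Big(\frac{\hat M_i-h/p_0}{r}\Big)\,[\zeta^h]\prod_{t:\tau_t=0}\big(1-\hat f_{t,j}+\hat f_{t,j}\zeta\big).$$
6. Multiply $w_i(j)$ by $1+z+z^2/2$, where $z=\sqrt T\,Z_{i,j}/V$, and normalize.

For the analysis, add a dummy slot with $L_{a_{N+1}}=T$. The *deficit* of the slots after $i$ is

$$x_i=\min_{i<l\le N+1}z_l,\qquad z_l=\frac{L_{a_l}-L^*}{r}+\varepsilon l^2.$$

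Placing arm $j$ in slot $i$ gives $x_{i-1}=x_i^{(j)}:=\min\{x_i,\,(L_j-L^*)/r+\varepsilon i^2\}$.

**Lemma 5.3.** Condition on the slot arms in a test episode, and let $\bar Z_{i,j}=\mathbb EZ_{i,j}$. This mean is nonnegative and does not depend on $a_1,\dots,a_i$. Moreover, for an absolute constant $C_1\ge1$:

(a) $\mathbb EZ_{i,j}^2\le V/\sqrt T$.

(b) $\bar Z_{i,j^*}\ge\Phi(x_i)/6$ for the best arm $j^*$.

(c) $\bar Z_{i,j}\le C_1\big[\Phi(x_i)-\Phi(x_i^{(j)})+\varepsilon^{1/4}\Phi(x_i)+e^{40\varepsilon^{1/4}i}\big]$ for every arm $j$.

In words, the best arm scores well, and any arm that scores well reduces the potential. The proof is in Appendix G.

### 5.4 Total regret upper bound

**Theorem 5.4 (Regret upper bound).** Let $S\ge(T\log d)^2$. In both models and on every $(k,\Delta)$-instance, Algorithm 1 satisfies

$$\frac{\mathbb E\,\mathrm{Reg}^{\rm tot}}S\le Ck^5\sqrt T+Ck\,\rho\,e^{-c\min\{\Gamma,\log S\}}.$$

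The proof is in Appendix H. The inequality $\Gamma\le\log S$ is equivalent to $\delta T\Delta^2\le\log S$, and in this range the two theorems give the rate in the abstract. They give it for every $\Delta\le1/2$ once $S\ge\delta^{-C}$, since then $\rho S^{-c}\le\sqrt T$.

**Corollary 5.5.** Fix $k\ge2$ and let Assumption 3.4 hold.

(a) If $\Delta=0$, then $\mathcal R=\Theta(\sqrt T+\rho)$. Hence $\mathcal R=O(\sqrt T)$ if and only if $\log S=\Omega(\delta^{-1/3})$.

(b) Suppose $C\log(1/\delta)\le\log S\le\delta^{-1/4}$, and put $\Lambda=\log^4(1/\delta)/\log^3S$. If $\delta T\Delta^2\ge C\Lambda$, then $\mathcal R=O(\sqrt T)$. If $\delta T\Delta^2\le c\Lambda$, then $\mathcal R=\Omega(\delta^{-1/16}\sqrt T)$.

(c) If $\delta\to0$, $d\le\delta^{-O(1)}$ and $\delta T\Delta^2=o(\log d)$, then $\mathcal R=\delta^{-1/2+o(1)}\sqrt T$.

*Proof.* Substitute into Theorems 4.4 and 5.4. In (b), we have $\delta^{-1/8}\le\rho/\sqrt T\le\delta^{-1/2}$ and $\Gamma=(\delta T\Delta^2/\Lambda)^{1/4}\log(1/\delta)$. In (c), we have $\Gamma=o(\log(1/\delta))$. ∎

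**Table 1.** Regret per episode for a fixed number of good arms. The last row assumes $\Gamma\le\log S$.

| Setting | Regret |
|---|---|
| Known prior | $O(\sqrt T)$ |
| Full information, no gap (Hedge on arm sequences) | $O(\sqrt T+\sqrt{T\log(d)/S})$ |
| Bandit feedback, no gap [5] | $\tilde O(\sqrt T+T(d/S)^{1/3})$ |
| Side observations, no meta-learning [8] | $O(\sqrt{T\log(d)/\delta})$ |
| Side observations, $k=1$ ([8] without restarts) | $O(\sqrt{T\log(d)/(\delta S)})$ |
| Side observations, $k\ge2$, no gap (this work) | $\Theta(\sqrt T+\sqrt{T/\delta}\,/\log^{3/2}S)$ |
| Side observations, $k\ge2$, gap $\Delta$ (this work) | $\Theta(\sqrt T+\rho e^{-\Theta(\Gamma)})$ |

**Remark 5.6.** The lower bound needs the graphs to vary. For a fixed graph, take $\kappa=2$ and $r=\sqrt T/\varepsilon$, and draw the arm for label 0 once per episode. Score each observed arm using its true losses, divide by its observation probability, and give the other arms score zero. Lemma 5.3(b) and (c) still hold, and the second moment is $O(T/\delta)$. With $V=CT^{3/2}/\delta$, Appendix H then gives regret $O(k^5\sqrt T)$ without a gap as soon as $S\ge T^{3/2}\log(d)/\delta$.

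## 6 Summary

We determined how the minimax regret of meta-learning depends on the gap when a learner must find a few good arms through sparse observations. Pooling episodes relaxes the identification condition of [1] by only a polylogarithmic factor in their number. The lower bound needs more arms than episodes, so it does not cover the range $\delta\le1/d$ of [1], where arms can be tried individually. Open questions include the constant in the exponent, the optimal dependence on $k$, and the rate when a small fraction of episodes have best arms outside the good set.

## A Matching moments (proof of Lemma 4.1)

For integers $|i|\le m$, put

$$b_i=\frac{\binom{2m}{m+i}}{\binom{2m}{m}}\cdot\frac{\lambda}{\lambda+i^2},\qquad\beta=\sum_i(-1)^ib_i.$$

Let $p$ be a polynomial of degree at most $m$. Then $(p(i^2)-p(-\lambda))/(i^2+\lambda)$ is a polynomial in $i$ of degree less than $2m$. Its finite difference of order $2m$ vanishes, which gives

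$$\sum_{i\text{ even}}b_i\,p(i^2)=\sum_{i\text{ odd}}b_i\,p(i^2)+\beta\,p(-\lambda).\tag{2}$$

Taking $p(x)=\prod_{i=1}^m(1-x/i^2)$ shows that

$$\beta=\prod_{i=1}^m(1+\lambda/i^2)^{-1}\ge\frac{\pi\sqrt\lambda}{\sinh(\pi\sqrt\lambda)}.$$

The two sides of (2) therefore define positive measures with the same moments up to order $m$. Their common mass is at most $\sum_{i\in\mathbb Z}\lambda/(\lambda+i^2)=\pi\sqrt\lambda\coth(\pi\sqrt\lambda)$. Normalizing them gives $P$ and $Q$, with $Q(-\lambda)\ge1/\cosh(\pi\sqrt\lambda)\ge e^{-\pi\sqrt\lambda}$. ∎

## B Loss distributions (proof of Lemma 4.2)

Let $w=\lceil\sqrt T\rceil$, let $U_h$ be uniform on $\{z:|z|=h\}$, and let $A_h=\frac1w\sum_{v=1}^wU_{h+v}$. We use $A_h$ only for $h=h_0+uX$ with $|X|\le m^2$. Every count $h'$ occurring in these measures satisfies

$$|2h'-T|\le3um^2\le\frac T{15}\sqrt{m/n},\tag{3}$$

so they are well defined.

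**Padding.** For such $h\ge h_0$, define the measure

$$B_h(z)=\frac{\mathbb I\{|z|>h+w\}}{w\binom T{h+w}}.$$

Binomial coefficients decrease beyond $T/2$, so $A_h(z)+B_h(z)$ is a nondecreasing function of $|z|$. Beyond $T/2+w$, consecutive binomial coefficients have ratio at most $q=(T/2-w)/(T/2+w)$. Hence $B_h$ has mass at most $q/(w(1-q))\le T/(4w^2)\le1/4$.

Take $P,Q$ from Lemma 4.1. Let $B=\mathbb E_{X\sim P}B_{h_0+uX}$, with mass $|B|\le1/4$, and define

$$\mu=\frac{\mathbb E_{X\sim P}A_{h_0+uX}+B}{1+|B|},\qquad\nu=\frac{\mathbb E_{X\sim Q}A_{h_0+uX}+B}{1+|B|}.$$

The probability $\mu(z)$ vanishes for $|z|\le h_0$ and is nondecreasing in $|z|$, which proves (a). Part (b) follows from $w\le u/4$ and the bound on $Q(-\lambda)$.

**Total variation.** For a set $D$ of $a$ coordinates, let $e_a(h)=\mathbb E_{U_h}\prod_{t\in D}(2z_t-1)$. Then

$$\binom Ta e_a(h)=[\zeta^a](1+\zeta)^h(1-\zeta)^{T-h},$$

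which is a polynomial in $h$ of degree at most $a$. The padding cancels in $\mu-\nu$. By Lemma 4.1, the Fourier coefficients of $\mu-\nu$ of order $a\le m$ vanish.

Now let $m<a\le n$ and $\sigma=\sqrt{a/n}/15$. Then $\sigma^2\ge a/T$, and the counts in (3) satisfy $|2h-T|\le\sigma T$. Since $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$, the generating function has modulus at most $e^{3a/2}$ on the circle $|\zeta|=a/(\sigma T)$. Cauchy's estimate and $\binom Ta\ge(T/a)^a$ give $|e_a(h)|\le(e^{3/2}\sigma)^a$.

By Cauchy–Schwarz and Parseval, the squared total variation distance between the marginals is at most

$$\frac14\sum_{a=m+1}^n\binom na\cdot4\Big(\frac{e^3a}{225n}\Big)^a\le\sum_{a>m}\Big(\frac{e^4}{225}\Big)^a\le4^{-m}.\qquad∎$$

## C Watched arms (proof of Lemma 4.3)

We use the Chernoff bound $\mathbb P(\mathrm{Bin}(T,\delta)\ge6\delta T)\le2^{-6\delta T}\le S^{-4}$. Assumption 3.4 also gives $1/\delta\le T$ and $S\ge T^2$.

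**Model R.** In some episode, a watched arm is either played more than $\delta T$ times or has more than $6\delta T$ side observations. At most $1/\delta$ arms per episode are of the first kind. The expected watched fraction is therefore at most $1/(\delta S)+S^{-3}\le2/\sqrt T$.

**Model G.** Let $\alpha=1/\delta$ and $b=\lceil\alpha^{3/2}\rceil$. In each round, color the arms independently and uniformly with $\alpha$ colors. Let the color classes be the cliques of $G_t$. The plays in an episode determine a sequence of colors, and an arm is observed exactly when its color matches.

Fix a color sequence and $b$ arms of $\mathcal J$. The probability that all these arms match more than $7\delta T$ times is at most $2^{-6\delta Tb}$. There are $\alpha^T\le2^{2\delta Tb}$ sequences and at most $S^{2b}\le2^{3\delta Tb}$ sets of arms. By a union bound, some coloring admits no such pair. For that coloring, the watched fraction is always at most $\alpha^{3/2}/S\le1/\sqrt T$. ∎

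## D Proof of Theorem 4.4

**The term $\sqrt T$.** In each episode, give arms $3,\dots,d$ loss 1. Give arms 1 and 2 independent fair binary losses for $\lfloor T/2\rfloor$ rounds. Afterwards give the leader loss 0 and the other arm loss 1, breaking ties arbitrarily. This is a $(2,1/2)$-instance. The learner's expected loss per episode is at least $\lfloor T/2\rfloor/2$. By Khintchine's inequality, the best arm's expected loss is smaller than this by $c\sqrt T$. Hence $\mathcal R\ge c\sqrt T$.

**Parameters.** We may now assume $\rho e^{-C_*\Gamma}\ge C_*\sqrt T$ for a large absolute constant $C_*$, since otherwise the preceding bound suffices. This implies $\delta\le C_*^{-2}$ and $\Gamma\le\log(S)/C_*$.

Take $m=\lceil3\log S\rceil$ and $n=\lceil7\delta T\rceil$. Let $u$ be as in Lemma 4.2, and let $\lambda=1+\lfloor4\Delta T/u\rfloor$. For large $C_*$,

$$m\le n\le T/225,\qquad u\ge\rho/1100\ge4\lceil\sqrt T\rceil,\qquad\sqrt\lambda\le1+67\Gamma\le m.$$

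Thus Lemma 4.2 applies.

**Environments.** In environment 0, arm 1 has constant loss $b/T\le1/2$, where $b=h_0-u\lambda/2$. Every other arm draws its losses from $\mu$, independently across arms and episodes. Let $\mathcal J=\{2,\dots,S^2+1\}$. For $J\in\mathcal J$, environment $J$ is the same except that arm $J$ uses $\nu$.

In environment $J$, the best arm is always 1 or $J$, and it leads by at least $u\lambda/4\ge\Delta T$. Every realization is therefore a $(2,\Delta)$-instance.

**The hidden arm is rarely played.** Let $N_J$ be the total number of plays of $J$. By exchangeability, the distribution of the interaction is unchanged if the $i$-th observation of arm $J$ in an episode returns the $i$-th coordinate of its loss sequence.

In this representation, couple environments 0 and $J$ so that the first $n$ coordinates agree in each episode, except with probability $2^{-m}\le S^{-2}$. Share all other randomness. The interactions then coincide unless a coupling fails or $J$ is watched in environment 0. Averaging over $J$ and using Lemma 4.3,

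$$\frac1{S^2}\sum_{J\in\mathcal J}\frac{\mathbb E_JN_J}{ST}\le\frac1{S^2}+\frac1S+\frac2{\sqrt T}\le\frac4{\sqrt T}.\tag{4}$$

**Regret.** Write

$$\mathrm{Reg}^{\rm tot}=\sum_s(b-L_s^*)+\sum_{s,t}\big(f_{s,t,y_{s,t}}-b/T\big).$$

By Lemma 4.2(b), the first sum has expectation at least $Su\lambda e^{-\pi\sqrt\lambda}/5$.

In the second sum, plays of arm 1 contribute zero. Plays of a decoy contribute a nonnegative expectation by Lemma 4.2(a), because the arm is chosen before its current loss is seen.

For arm $J$, condition on $L_{s,J}$, all losses before the current round, and the learner's history and choice. The conditional mean of $f_{s,t,J}$ is then the average of the arm's last $T-t+1$ losses in the episode. Given $L_{s,J}$ alone, this average comes from sampling without replacement. It has mean $L_{s,J}/T\ge(b-u\lambda/2)/T$ and variance at most $1/(4(T-t+1))$. Plays of $J$ therefore contribute at least

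$$-\frac{u\lambda}{2T}\,\mathbb E_JN_J-S\sum_{t=1}^T\frac1{2\sqrt{T-t+1}}.$$

By (4) and $u\lambda\le T$, the average of this quantity over $J$ is at least $-3S\sqrt T$. Hence

$$\mathcal R\ge\tfrac15u\lambda e^{-\pi\sqrt\lambda}-3\sqrt T\ge c\rho e^{-67\pi\Gamma}-3\sqrt T.$$

For large $C_*$, the right side is at least $\frac c2\rho e^{-C_*\Gamma}$. ∎

## E Regret of the inner algorithm (proof of Lemma 5.1)

Run mirror descent over the slots with regularizer $-4\sum_j\sqrt{\pi_j}$, learning rate $\eta=T^{-1/2}$ and initialization $\phi_j\propto j^{-4}$. For nonnegative loss vectors $v_t$, its iterates $\pi_t$ satisfy the standard inequality [1, 19]

$$\sum_t\big(\langle v_t,\pi_t\rangle-v_{t,l}\big)\le\frac2\eta\Big(\sum_j\sqrt{\phi_j}+\frac1{\sqrt{\phi_l}}\Big)+\frac\eta2\sum_{t,j}v_{t,j}^2\pi_{t,j}^{3/2}.$$

The first term on the right is at most $Cl^2\sqrt T$.

In each round, play the arm of a slot sampled from $\pi_t$. Let $v_{t,j}$ be the importance-weighted loss estimate of slot $j$ plus the bias $\eta j^2\le1$. The conditional expectation of the last term in round $t$ is at most

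$$\eta\sum_j\big(\sqrt{\pi_{t,j}}+\pi_{t,j}\big)\le\eta\sum_jj^2\pi_{t,j}+\eta\Big(1+\sum_j\frac1{4j^2}\Big).$$

The first sum on the right cancels the bias in $\langle v_t,\pi_t\rangle$. The bias in $v_{t,l}$ costs $l^2\sqrt T$ in total, and the remainder is $O(\sqrt T)$. ∎

## F Properties of the potential (proof of Lemma 5.2)

The function $g$ is symmetric about $\kappa^2/2$. On $[0,\kappa^2]$ we have $1\le g\le e^{3\kappa}$. For $x<0$ the square root is imaginary, and $0\le g(x)\le\min\{1,|x|^{-3}\}$. Since $\Phi''=g$, these bounds give convexity, monotonicity, part (a), and $\Phi'(0)\le3/2$.

**Part (b).** Suppose $h\ge0$ satisfies $\sqrt z\,h'(z)\le Ah(z)$ on $(0,x)$ and $h\le A$ on $[0,1]$. Integrating $(\sqrt z\,h)'\le h/(2\sqrt z)+Ah$ gives

$$\sqrt x\,h(x)\le A+(A+1)\int_0^xh.\tag{5}$$

On $(0,\kappa^2)$, put $v=\sqrt{x(1-x/\kappa^2)}$. Then $v'\le1/(2\sqrt x)$ and $0\le\coth v-1/v\le1$, so $\sqrt x\,g'\le3g$. Also $g\le3$ on $[0,1]$. By (5),

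$$\sqrt x\,g(x)\le4(1+\Phi'(x))\qquad\text{for }0\le x\le\kappa^2.$$

This inequality also holds for $x>\kappa^2$, where $\sqrt x\,g(x)\le\kappa+1$ and $\Phi'(x)\ge\kappa^2$.

Now apply (5) to $h=1+\Phi'$ with $A=6$. Using (a),

$$\sqrt x\,\Phi'(x)\le6+7(x+\Phi(x))\le20\,\Phi(x).$$

Integrating $(\log\Phi)'$ proves (b).

**Part (c).** For $\gamma\le1$ this follows from (a). For $\gamma>1$, use $\sinh(v)/v\ge\cosh(v/2)\ge e^{v/2}/2$. On $[\gamma^2/4,\gamma^2/2]$ we have $v\ge\gamma/\sqrt8$, so $g\ge e^\gamma/64$. This interval contributes at least $(x/2)(\gamma^2/4)e^\gamma/64$ to $\Phi(x)$.

**Part (d).** For $a=1$, use $\Phi'\le\int g\le3+\kappa^2e^{3\kappa}$. For $a\ge2$, we use Bernstein's inequality [20, Chapter 11]: if an entire function of exponential type $\sigma$ is bounded by $M$ on the real line, its derivative is bounded there by $\sigma M$. The function $g$ has type $6/\kappa$. Repeated application gives $|\Phi^{(a)}|\le e^{3\kappa}(6/\kappa)^{a-2}$, which implies (d). ∎

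## G Analysis of the scores (proof of Lemma 5.3)

Condition first on the labels, which determine $\hat M_i$. Let $F$ be the multilinear polynomial, in variables indexed by the rounds with label 0, that equals $\Phi((\hat M_i-|z|/p_0)/r)$ at binary points $z$. Then $Z_{i,j}=F(\hat f_{\cdot,j})$.

The variables $\hat f_{t,j}$ are independent across rounds, with means $f_{t,j}$ and variances at most $1/\delta$. Introduce independent variables $\xi_t\sim\mathrm{Bernoulli}(f_{t,j})$, and put $\tilde L_j=p_0^{-1}\sum_{t:\tau_t=0}\xi_t$. By multilinearity, and then averaging over the labels,

$$\bar Z_{i,j}=\mathbb E\,\Phi\big((\hat M_i-\tilde L_j)/r\big).\tag{6}$$

This is nonnegative and involves only the slots after $i$.

**Part (a).** Given the labels, expand $F$ around $f=f_{\cdot,j}$:

$$Z_{i,j}=\sum_D\partial_DF(f)\prod_{t\in D}(\hat f_{t,j}-f_{t,j}).$$

The terms are orthogonal. For $|D|=a\ge1$, the coefficient is an average of $a$-th finite differences of $\Phi$ with step at most $2/r$. By Lemma 5.2(d), these terms contribute at most

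$$e^{10\kappa}\sum_{a\ge1}\frac1{a!}\Big(\frac{144T}{\delta\kappa^2r^2}\Big)^a\le e^{154\kappa}$$

to the second moment. The dummy slot ensures $\hat M_i/r\le2\varepsilon(N+1)^2\le\sqrt T$, so $F(f)\le4e^{5\kappa}\sqrt T$. The second moment is therefore at most $2Te^{154\kappa}=V/\sqrt T$.

**Sampling errors.** We no longer condition on the labels. Put $\omega_l=(\hat L_l-L_{a_l})/r$ and $\omega_0=(\tilde L_j-L_j)/r$, so that $\omega_{N+1}=0$. Each error is a centered sum of independent nonnegative terms. Since $\varepsilon r\ge\sqrt T$, the second moments of these terms sum to at most $6\varepsilon^2l^{3/2}$ for $\omega_l$, and to at most $2\varepsilon^2$ for $\omega_0$.

**Part (b).** For independent nonnegative variables $Y_t$, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives

$$\mathbb P\Big(\sum_t(Y_t-\mathbb EY_t)\le-v\Big)\le\exp\Big(-\frac{v^2}{2\sum_t\mathbb EY_t^2}\Big).$$

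Thus $\sum_l\mathbb P(\omega_l<-6\varepsilon l)\le\sum_le^{-3\sqrt l}\le2/9$. Chebyshev's inequality gives $\mathbb P(\omega_0>6\varepsilon)\le1/18$. With probability at least $1/2$, none of these events occurs. In that case, since $z_l\ge\varepsilon l^2$,

$$(\hat M_i-\tilde L_{j^*})/r\ge\min_{l>i}\big(z_l-12\sqrt{\varepsilon z_l}\big).$$

For $z\ge0$, Lemma 5.2(a) and (b) give

$$\Phi(z)\le\tfrac52e^{480\sqrt\varepsilon}\,\Phi(z-12\sqrt{\varepsilon z})\le3\,\Phi(z-12\sqrt{\varepsilon z}),$$

where the factor $5/2$ covers the case of a negative argument. As $z_l\ge x_i$, equation (6) yields $\bar Z_{i,j^*}\ge\Phi(x_i)/6$.

**Part (c).** Write $x=x_i$, and let slot $I$ attain this minimum, so that $x\ge\varepsilon I^2$. Put

$$v=\big(x-(L_j-L^*)/r\big)^+\le x,\qquad\omega=|\omega_I|+|\omega_0|,\qquad W=\omega/\sqrt{\varepsilon x}.$$

By (6), $\bar Z_{i,j}\le\mathbb E\Phi(v+\omega)$.

Both $\omega_I/(\varepsilon I)$ and $\omega_0/\varepsilon$ are sums of independent centered terms bounded by 6, with total variance at most 6. Any such sum $Y$ has $\mathbb Ee^{|Y|/6}\le2e^{1/6}$. By Cauchy–Schwarz, $\mathbb Ee^{W/12}\le3$. Moreover, Lemma 5.2(b) gives

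$$\Phi(x+\omega)\le\Phi(x)e^{20\sqrt\varepsilon W}\le\Phi(x)e^{W/24}.$$

If $x\le\sqrt\varepsilon\,i^2$, then $\bar Z_{i,j}\le3\Phi(x)\le8e^{40\varepsilon^{1/4}i}$, which suffices.

Suppose instead that $x>\sqrt\varepsilon\,i^2$. Convexity gives $\Phi(a)\le\Phi(0)+(a/b)\Phi(b)$ for $0\le a\le b$ with $b>0$. We apply this twice:

$$\Phi(v+\omega)\le\Phi(0)+\frac{v+\omega}{x}\,\Phi(x)e^{W/24},\qquad\frac{x-x_i^{(j)}}{x}\,\Phi(x)\le\Phi(x)-\Phi(x_i^{(j)})+\Phi(0).$$

Since $v\le x-x_i^{(j)}+\varepsilon i^2$, we also have

$$\frac{v+\omega}x\le\frac{x-x_i^{(j)}}x+\varepsilon^{1/4}(1+W).$$

Combining these three inequalities and taking expectations proves (c). ∎

## H Proof of Theorem 5.4

**Regret of an outer learner.** Fix a slot $i$. Let $Y_{s,j}=\sqrt T\,Z_{s,i,j}$ in test episodes, and $Y_{s,j}=0$ otherwise. Given the past and the slot arms, $Y_{s,j}$ has mean $\bar Z_{s,i,j}$ and second moment at most $V$.

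For all real $z$,

$$z-z^2/2\le\log(1+z+z^2/2)\le z+z^2/2,$$

where the left inequality follows from $(1+z+z^2/2)(1-z+z^2/2)\ge1$. Comparing the final unnormalized weight of arm $j$ with the total weight gives

$$\sum_s\Big(\frac{Y_{s,j}}V-\frac{Y_{s,j}^2}{2V^2}\Big)-\log d\le\sum_s\sum_{j'}w_{s,i}(j')\Big(\frac{Y_{s,j'}}V+\frac{Y_{s,j'}^2}{2V^2}\Big).$$

Given the past, $a_{s,i}$ is drawn from $w_{s,i}$ independently of the later slots. Taking expectations, we obtain for every arm $j$

$$\frac1S\sum_s\mathbb E\big[\bar Z_{s,i,j}-\bar Z_{s,i,a_{s,i}}\big]\le1+\frac{V\log d}S\le C.\tag{7}$$

The last step uses $V\le CT^{3/2}S^{1/6}$ and $S\ge(T\log d)^2$.

**Contraction.** Let $\Psi_i=\frac1S\sum_s\mathbb E\Phi(x_{s,i})$. The mean scores are nonnegative, and there are at most $k$ good arms. By Lemma 5.3(b), one of them has average expected score at least $\Psi_i/(6k)$. Inequality (7) and Lemma 5.3(c) then give

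$$\frac{\Psi_i}{6k}-C\le C_1\big[\Psi_i-\Psi_{i-1}+\varepsilon^{1/4}\Psi_i+e^{40\varepsilon^{1/4}i}\big].$$

Put $\theta=1/(12kC_1)$, and fix $\varepsilon_0$ so that $\varepsilon=(\theta/80)^4$. Then

$$\Psi_{i-1}\le(1-\theta)\Psi_i+Ce^{\theta i/2}.$$

The dummy slot gives $\Psi_N\le\Phi(2\varepsilon(N+1)^2)\le Ce^{\theta N}$. Unrolling the recursion,

$$\Psi_0\le C+C\sum_{i\ge1}e^{-\theta i/2}\le Ck.$$

**Total regret.** Test episodes contribute at most $S\sqrt T$ in expectation. In any other episode, let slot $I$ attain $x_0$. If $I\le N$, Lemma 5.1 bounds the expected regret by

$$(L_{a_I}-L^*)+CI^2\sqrt T.$$

If $I=N+1$, the second term alone is a bound, because $I^2\sqrt T\ge T$.

Since $\varepsilon I^2\le x_0\le\Phi(x_0)$, the second term is at most $C\sqrt T\,\Phi(x_0)/\varepsilon$. The first term is at most $rx_0$, and by the gap condition it vanishes unless $x_0\ge\Delta T/r$. With $\gamma=\min\{\kappa,\sqrt{\Delta T/r}\}$, Lemma 5.2(c) bounds it by $512\,re^{-\gamma}\Phi(x_0)$. Averaging over episodes,

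$$\frac{\mathbb E\,\mathrm{Reg}^{\rm tot}}S\le Ck^5\sqrt T+Ck\,re^{-\gamma}.$$

If $r=\sqrt T/\varepsilon$, the first term absorbs the second. Otherwise $r\le C\rho$ and $\gamma\ge c\min\{\Gamma,\log S\}$, which proves the theorem. ∎
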